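# On the Stabilization of Item Selection in Multidimensional Adaptive Testing without Item Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** When items cannot be reused, the available normal approximation for multidimensional computerized adaptive testing (MCAT) assumes that the normalized Fisher information has a deterministic limit. We ask whether the weighted A-optimal rule produces such a limit. We consider the multidimensional two-parameter logistic model, with pool size proportional to test length. For a broad class of continuous item distributions, the information stabilizes at every ability. Up to a vanishing fraction, the test then consists of the items whose information vectors lie outside a deterministic convex body. For finitely many item types in limited supply, the information stabilizes at almost every ability. In both cases the maximum likelihood estimator is asymptotically normal, with no assumption on the selected items. Stabilization can nevertheless fail. We give a pool with two abilities and four item types whose limiting information is random and follows a transformed arcsine law. With more abilities, the limiting coverage of the usual confidence interval for the total intentional score can be arbitrarily close to zero.

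## 1 Introduction

A computerized adaptive test chooses each item in light of the examinee's earlier answers. When several abilities are measured, a standard choice is the item that most reduces the trace of the inverse Fisher information (van der Linden, 1999; Mulder & van der Linden, 2009). The same inverse supplies the reported standard errors. Because the items depend on the answers, these standard errors need justification. The usual sufficient condition, which goes back to Lai and Wei (1982), is that the information be asymptotically deterministic.

Lee and Li (2026) analyze a weighted A-optimal rule that discounts nuisance abilities. In their regime R1, every item type has enough copies to fill the test, and they prove that the rule is asymptotically optimal. In their regime R2, items can run out. There they obtain asymptotic normality from two assumptions on the selected items. *Eigen growth* requires the smallest eigenvalue of the information to grow linearly. *Stabilization* requires the normalized information to have a deterministic limit. Their simulations suggest that selection stabilizes under R2, but neither assumption is derived from the rule in that regime.

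This paper asks whether the rule does stabilize, or whether chance variation in the answers can leave a lasting mark on the test. We obtain three results.

1. Eigen growth always holds, for every response pattern.
2. Stabilization holds at every ability for a class of continuous item distributions. The class contains the distribution simulated by Lee and Li, with discriminations truncated at any level. For finitely many item types, stabilization holds outside a closed null set of abilities.
3. Stabilization is false in general, and its failure can invalidate information-based intervals. It suffices to modify R1 so that one of four item types is in short supply.

Earlier limit theorems for greedy adaptive designs keep the set of available experiments fixed. This is so for the unidimensional tests of Chang and Ying (2009), the adaptive D-optimal designs of Pronzato (2010) and Freise, Gaffke, and Schwabe (2021), and the multidimensional theory of Li and Zhao (2024). Pronzato and Wang (2021) allow each candidate to be used only once, but their algorithm accepts or rejects the candidates in a stream. In these works the limit solves a static design problem. Mussmann (2026) bounds the approximation ratio of greedy selection in Bayesian linear regression, where the responses do not affect the selection.

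In our setting, what remains available depends on the whole history, so we identify the limit through an evolution and prove that this evolution is unique. The proof adapts the Lyapunov functional used by Mielke and Theil (2004) for rate-independent systems with smooth, uniformly convex energies. Here the regularity is only one-sided, and the evolution is singular at the start of the test. Our counterexample is related to the non-normal limits caused by tied arms in bandits (Zhang, Janson, & Murphy, 2020). The mechanism differs, because the tied designs carry identical information and the tie matters only after a type runs out. To our knowledge, neither the limit theorem nor its failure has been established before for MCAT without reuse.

Section 2 describes the model and the pool, and Section 3 defines the procedure. Section 4 gives the positive results and Section 5 the counterexample. Section 6 discusses what remains open. The proofs are in the appendices.

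## 2 Problem Formulation

Item $j$ has known parameters $(\alpha_j,b_j)\in\mathbb R^d\times\mathbb R$. Given the past, an examinee with ability $\theta$ answers it correctly with probability
$$p_j(\theta)=\operatorname{logit}^{-1}(\alpha_j^\top\theta-b_j).$$
We write $\theta=(\theta_I,\theta_N)$, with $d_I\ge1$ intentional and $d_N\ge0$ nuisance coordinates. The true ability is $\theta^*$.

A test of length $T$ draws distinct items $j_1,\dots,j_T$ from the pool $\{1,\dots,J_T\}$ and records responses $Y_1,\dots,Y_T$. We let $T\to\infty$ through any infinite set of integers, with one test for each length. This is the nested pool of regime R2. Different items may have equal parameters.

## 3 Methods and Evaluation Metrics

### 3.1 Ability Estimator

Let $\hat\theta_t$ be the maximum likelihood (ML) estimator over a set $\Theta$ after $t$ items. With $w(\xi)=e^\xi/(1+e^\xi)^2$, the item information and the cumulative information are
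$$\mathcal I_j(\theta)=w(\alpha_j^\top\theta-b_j)\,\alpha_j\alpha_j^\top,\qquad \Lambda_t(\theta)=\sum_{i\le t}\mathcal I_{j_i}(\theta).$$

### 3.2 Item-Selection Rule

Fix $\delta\in(0,1]$ and put $W=\operatorname{diag}(I_{d_I},\delta I_{d_N})$. The test opens with $t_0$ fixed items whose discriminations span $\mathbb R^d$. It then follows the weighted A-optimal rule of Lee and Li (2026):
$$j_{t+1}\in\mathop{\arg\min}_{j\le J_T,\ j\notin\{j_1,\dots,j_t\}}\operatorname{tr}\Big[W\{\Lambda_t(\hat\theta_t)+\mathcal I_j(\hat\theta_t)\}^{-1}\Big].\tag{1}$$
Ties may be broken in any nonanticipating way. The choice $\delta=1$ gives the ordinary A-optimal rule.

### 3.3 Evaluation Metrics

The weighted mean squared error is
$$\operatorname{WMSE}_\delta(\hat\theta_T)=\mathbb E\big[(\hat\theta_T-\theta^*)^\top W(\hat\theta_T-\theta^*)\big].$$
We say that the test *stabilizes* if $T^{-1}\Lambda_T(\hat\theta_T)$ converges almost surely to a deterministic positive definite matrix.

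## 4 Stabilization and Asymptotic Normality

Our assumptions concern only the parameter space and the pool.

**Assumption 1.** The set $\Theta$ is compact and convex, and $\theta^*$ lies in its interior.

**Assumption 2 (Proportional pool).** We have $J_T/T\to\beta\in(1,\infty)$ and $\sup_j|\alpha_j|<\infty$. The empirical distribution of $(\alpha_j,b_j)_{j\le J_T}$ converges weakly to a law $P$. Under $P$, $\alpha\ne0$ almost surely and $\mathbb E_P[\alpha\alpha^\top]$ is positive definite.

For example, the items may be sampled independently from such a law with bounded $\alpha$. All statements then hold conditionally on almost every pool.

**Theorem 4.1 (Eigen growth).** *Under Assumptions 1 and 2, there is $c>0$ such that, for all large $T$ and every response pattern,*
$$\Lambda_t(\theta)\succeq ctI\qquad(t_0\le t\le T,\ \theta\in\Theta).$$
*Moreover, $\hat\theta_T\to\theta^*$ almost surely and $\mathbb E|\hat\theta_T-\theta^*|^4=O(T^{-2})$.*

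*Proof.* See Appendix A.

To describe the limit, define the *information vector* of item $j$ by
$$x_j=w(\alpha_j^\top\theta^*-b_j)^{1/2}\,W^{-1/2}\alpha_j.$$
Let $\mu$ be $\beta$ times the law of this vector under $P$. Thus $\mu$ measures the supply of items in units of the test length.

Consider an increasing family of measures $\nu_s\le\mu$, indexed by $s>0$, and write
$$M_s=\int xx^\top d\nu_s,\qquad h_s(x)=s^2|M_s^{-1}x|^2.$$
We call the family a *depletion path* if it has the following properties.

- **(D1)** The mass of $\nu_s$ is locally Lipschitz in $s$. For each $\bar s$ there are $c,C>0$ with $csI\preceq M_s\preceq CsI$ for $s\le\bar s$.
- **(D2)** For each $s$, $h_s\le1$ almost everywhere with respect to $\mu-\nu_s$.
- **(D3)** For $s<s'$, $\max_{u\in[s,s']}h_u\ge1$ almost everywhere with respect to $\nu_{s'}-\nu_s$.

Here $\nu_s$ represents the items used by the time the best available gain has fallen to $s^{-2}$. Property (D2) says that no unused item exceeds this threshold. Property (D3) says that an item is used only on reaching it.

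Either of the next two assumptions makes the path unique.

**Assumption 3 (Radial regularity).** The measure $\mu$ has a density $q$. For every $r>0$ there is $\gamma\ge0$ such that $q(ux)\ge u^\gamma q(x)$ whenever $0<u\le1$ and $|ux|\ge r$.

This says that, in a given direction, slightly weaker items are not much rarer than stronger ones. It is a local form of the generalized unimodality of Olshen and Savage (1970).

**Assumption 4 (No redundant ties).** The measure $\mu$ has finite support. For every positive definite $H$, the matrices $xx^\top$ of the support points satisfying $x^\top Hx=1$ are linearly independent.

**Theorem 4.2 (Stabilization).** *Suppose that Assumptions 1 and 2 hold, together with Assumption 3 or 4. Then there is exactly one depletion path. Choose $s_1$ such that $\nu_{s_1}$ has mass one, and put $\mathcal I_\infty=W^{1/2}M_{s_1}W^{1/2}$.*

1. *Almost surely, the empirical distribution of $x_{j_1},\dots,x_{j_T}$ converges weakly to $\nu_{s_1}$, and $T^{-1}\Lambda_T(\hat\theta_T)\to\mathcal I_\infty$.*
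2. *We have $\sqrt T(\hat\theta_T-\theta^*)\overset d\to\mathcal N(0,\mathcal I_\infty^{-1})$ and $T\cdot\operatorname{WMSE}_\delta(\hat\theta_T)\to\operatorname{tr}(W\mathcal I_\infty^{-1})$.*
3. *Under Assumption 3, the administered set almost surely differs by $o(T)$ items from $\{j\le J_T:x_j\notin\mathcal C\}$, where $\mathcal C$ is the convex body*
$$\mathcal C=\{x:h_s(x)\le1\text{ for all }s\le s_1\}.$$

*Proof.* See Appendix A.

**Proposition 4.3 (Verification).** *Suppose that Assumption 2 holds.*

1. *Let $P$ have density $\mathbf 1\{\alpha\in\mathcal A\}\varphi(\alpha,b)$, where $\mathcal A$ is compact and star-shaped about the origin, and $\varphi$ is positive and locally Lipschitz on $\mathbb R^{d+1}$. Then Assumption 3 holds at every $\theta^*$.*
2. *Let $P$ have finite support containing no pair $(\alpha,b)$, $(-\alpha,-b)$. Then Assumption 4 holds for all $\theta^*$ outside a closed Lebesgue-null set.*

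*Proof.* See Appendix A.

**Remark 4.4 (The simulations of Lee and Li).** Their discriminations are folded normal and their difficulties are normal. After truncation of the discriminations to any square $[0,A]^2$, Proposition 4.3 applies. The third statement of Theorem 4.2 then gives convergence of the empirical distributions of the selected discriminations and difficulties, which is the behavior they observe.

## 5 Failure of Stabilization

Take $m$ pairs of abilities, each with one intentional and one nuisance coordinate. Let $\theta^*=0$ and $T=mn$. Each pair is measured by the following four item types, which do not load on the other pairs.

| Type | $\alpha$ | $b$ | $x$ | Number of items |
|---|---|---|---|---|
| $1$ | $(5/2,\ 0)$ | $\log4$ | $(1,0)$ | at least $T$ |
| $2$ | $(0,\ 2\sqrt\delta)$ | $0$ | $(0,1)$ | $n/3+o(n)$ |
| $+$ | $(\sqrt3,\ \sqrt\delta)$ | $0$ | $(\sqrt3/2,\ 1/2)$ | at least $T$ |
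| $-$ | $(\sqrt3,\ -\sqrt\delta)$ | $0$ | $(\sqrt3/2,\ -1/2)$ | at least $T$ |

Listing the types periodically gives nested pools that satisfy Assumption 2 and have bounded parameters. Let
$$Z_T=\frac{\mathbf 1^\top(\hat\theta_{I,T}-\theta_I^*)}{\big[\mathbf 1^\top\{\Lambda_T(\hat\theta_T)^{-1}\}_{II}\,\mathbf 1\big]^{1/2}}$$
be the standardized error of the total intentional score.

For a standard Brownian motion $B$, define $\Gamma$ and $\rho\in[1/3,1/2]$ by
$$\Gamma(u)=\int_0^u\mathbf 1\{B(v)>0\}\,dv,\qquad 2\rho+\Gamma(\rho)=1.\tag{2}$$

**Theorem 5.1 (Random limiting information).** *Consider this pool under Assumption 1, with any $\delta\in(0,1]$.*

1. *Let $m=1$ and $\tau=3/4-\rho/2$. Then, jointly,*
$$T^{-1}\Lambda_T(\hat\theta_T)\overset d\to\operatorname{diag}\{\tau,\ \delta(1-\tau)\},\qquad Z_T\overset d\to B(\tau)/\sqrt\tau,$$
*where*
$$\mathbb P(\tau\le y)=\frac2\pi\arcsin\sqrt{\frac{8y-4}{3-4y}},\qquad \frac12\le y\le\frac7{12}.$$
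*In particular, the test does not stabilize.*
2. *The limit $B(\tau)/\sqrt\tau$ has strictly negative mean, so it is not standard normal.*
3. *For all $z,\varepsilon>0$ and every sufficiently large fixed $m$,*
$$\limsup_{n\to\infty}\mathbb P(|Z_T|\le z)<\varepsilon.$$

*Proof.* See Appendix B.

**Remark 5.2 (The mechanism).** Two mixtures of types give the same standardized information $I/2$ per item. One uses types $1$ and $2$ equally, and the other uses types $2$, $+$ and $-$ equally. The rule follows the first while the intentional ability is overestimated, and the second while it is underestimated. The mixtures consume the scarce type at different rates, $1/2$ and $1/3$. The moment when it runs out therefore records how long the estimation error has been positive.

## 6 Discussion and Future Work

When items can run out, eigen growth follows from the weighted A-optimal rule itself, whereas stabilization depends on the pool. Theorem 4.2 justifies the normal approximation from properties of the item distribution alone. Theorem 5.1 shows that some such property is needed.

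The results have limits. The counterexample concerns one ability value, and for finitely many types the exceptional values form a null set. Its third statement may require many dimensions. We give no convergence rates, and we do not settle whether the existence of a density can replace Assumption 3. Theorem 4.2 identifies the limiting risk of the rule but does not assert that this risk is minimal. Other information criteria and content constraints would lead to different evolutions, whose uniqueness remains to be studied.

## References

Chang, H.-H., & Ying, Z. (2009). Nonlinear sequential designs for logistic item response theory models with applications to computerized adaptive tests. *Annals of Statistics, 37*, 1466–1488.

Freise, F., Gaffke, N., & Schwabe, R. (2021). The adaptive Wynn algorithm in generalized linear models with univariate response. *Annals of Statistics, 49*, 702–722.

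Lai, T. L., & Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics, 10*, 154–166.

Lee, S., & Li, X. (2026). On the asymptotics of item selection in multidimensional computerized adaptive testing. arXiv:2608.00201.

Li, X., & Zhao, H. (2024). Globally-optimal greedy experiment selection for active sequential estimation. arXiv:2402.08602.

Mielke, A., & Theil, F. (2004). On rate-independent hysteresis models. *Nonlinear Differential Equations and Applications, 11*, 151–189.

Mulder, J., & van der Linden, W. J. (2009). Multidimensional adaptive testing with optimal design criteria for item selection. *Psychometrika, 74*, 273–296.

Mussmann, S. (2026). The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642.

Olshen, R. A., & Savage, L. J. (1970). A generalized unimodality. *Journal of Applied Probability, 7*, 21–34.

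Pronzato, L. (2010). One-step ahead adaptive D-optimal design on a finite design space is asymptotically optimal. *Metrika, 71*, 219–238.

Pronzato, L., & Wang, H. (2021). Sequential online subsampling for thinning experimental designs. *Journal of Statistical Planning and Inference, 212*, 169–193.

Revuz, D., & Yor, M. (1999). *Continuous martingales and Brownian motion* (3rd ed.). Springer.

Shin, J., Ramdas, A., & Rinaldo, A. (2019). Are sample means in multi-armed bandits positively or negatively biased? *Advances in Neural Information Processing Systems, 32*.

van der Linden, W. J. (1999). Multidimensional adaptive testing with a minimum error-variance criterion. *Journal of Educational and Behavioral Statistics, 24*, 398–412.

Zhang, K. W., Janson, L., & Murphy, S. A. (2020). Inference for batched bandits. *Advances in Neural Information Processing Systems, 33*.

## Appendix A

This appendix proves the results of Section 4. Replacing $\theta$ by $W^{1/2}\theta$ and $\alpha_j$ by $W^{-1/2}\alpha_j$, we assume in both appendices that $W=I$. Put
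$$L_t=\Lambda_t(\theta^*)=\sum_{i\le t}x_{j_i}x_{j_i}^\top,\qquad S_t=\sum_{i\le t}\{Y_i-p_{j_i}(\theta^*)\}\alpha_{j_i},\qquad R=\lceil T^{1/4}\rceil.$$
The score $S_t$ is a martingale with bounded increments and predictable variation $L_t$. Let $\mu_T$ give mass $1/T$ to the information vector of each item in the pool. Then $\mu_T\to\mu$ weakly, and all these measures are supported in one bounded set.

Let $f(M)=\operatorname{tr}M^{-1}$. For the trace inner product, $\nabla f(M)=-M^{-2}$. On each set $\{cI\preceq M\preceq CI\}$, $f$ is smooth and strongly convex. The positive constants $c,C$ may change from line to line, but do not depend on $T$, $t$ or the responses. We always take $T$ large.

Since $|(\log w)'|\le1$,
$$e^{-C|\theta-\theta^*|}\,\mathcal I_j(\theta^*)\preceq\mathcal I_j(\theta)\preceq e^{C|\theta-\theta^*|}\,\mathcal I_j(\theta^*).\tag{A1}$$
Let $\hat\Sigma=\Lambda_t(\hat\theta_t)^{-1}$, and let $\hat x_j$ be the information vector evaluated at $\hat\theta_t$. By the Sherman–Morrison formula, rule (1) maximizes the *gain*
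$$\frac{|\hat\Sigma\hat x_j|^2}{1+\hat x_j^\top\hat\Sigma\hat x_j}.\tag{A2}$$

**Proof of Theorem 4.1.** As in Li and Zhao (2024), the idea is that the rule is drawn to the least informed direction. By Assumption 2 there is $\epsilon\in(0,1)$ such that
$$\mu_T\{x:|v^\top x|\ge\epsilon\}\ge\epsilon\quad\text{for every unit vector }v.\tag{A3}$$
Let $t_0\le t<\epsilon T$, and let $\hat\sigma$ be the largest eigenvalue of $\hat\Sigma$. The opening items keep the denominator of (A2) bounded. Applying (A3) to the leading eigenvector gives an unused item with gain at least $c\hat\sigma^2$. The selected item therefore satisfies
$$\hat\sigma\,\hat x^\top\hat\Sigma\hat x\ge|\hat\Sigma\hat x|^2\ge c\hat\sigma^2.$$
By (A1) and compactness of $\Theta$, this gives $x^\top L_t^{-1}x\ge cf(L_t)$. Since $x$ is bounded, $|L_t^{-1}x|\ge cf(L_t)$. Hence $f(L_{t+1})\le f(L_t)-cf(L_t)^2$, and so
$$1/f(L_{t+1})\ge1/f(L_t)+c.$$
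As $\lambda_{\min}(L_t)\ge1/f(L_t)$, we obtain $L_t\succeq ctI$ up to time $\epsilon T$. Monotonicity extends this to all later times with a smaller $c$, and (A1) extends it to all $\theta\in\Theta$.

The log-likelihood has gradient $S_t$ at $\theta^*$ and Hessian $-\Lambda_t(\theta)\preceq-ctI$. Comparing its values at $\hat\theta_t$ and $\theta^*$ gives
$$|\hat\theta_t-\theta^*|\le C|S_t|/t.\tag{A4}$$
The moment bound follows from $\mathbb E|S_T|^4\le CT^2$. By the Azuma–Hoeffding inequality, for a suitable $C$ the event
$$E_T=\big\{|S_t|\le C\sqrt{t\log T}\text{ for all }t\le T\big\}$$
has probability at least $1-T^{-2}$. Almost surely it therefore holds for all large $T$, which proves consistency. ∎

We record two consequences, valid on $E_T$ for $R\le t\le T$. By (A4), $\hat\theta_t$ is an interior point and $|\hat\theta_t-\theta^*|^2=O(t^{-1}\log T)$. The score equation and (A1) then give
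$$\hat\theta_t-\theta^*=L_t^{-1}S_t+O(t^{-1}\log T).\tag{A5}$$
Also $\hat\Sigma=(I+o(1))L_t^{-1}$, so uniformly in $j$ and $t$,
$$\text{the gain of item }j\text{ equals }(1+o(1))\,|L_t^{-1}x_j|^2.\tag{A6}$$

For the analysis, extend the ordering $j_1,\dots,j_T$ to the whole pool by repeatedly taking an unused item that maximizes $|L_t^{-1}x_j|$. The bound $L_t\succeq ctI$ persists because $J_T=O(T)$. Set $\bar L_t=L_t/T$ and
$$\lambda_t=\max_{j\text{ unused after step }t}|\bar L_t^{-1}x_j|^2,\qquad t(s)=\min\{t\ge R:\lambda_t\le s^{-2}\},$$
with $\lambda_{J_T}=0$. Let $\nu_s^T$ give mass $1/T$ to each of the first $t(s)$ information vectors.

**Lemma A.1.** *Every sequence of outcomes in $E_T$, with $T\to\infty$, has a subsequence along which $\nu^T_s\to\nu_s$ weakly for all $s>0$, where $(\nu_s)$ is a depletion path.*

*Proof.* Eigen growth gives $\lambda_t\le C(T/t)^2$. For $t<\epsilon T$, (A3) gives $\lambda_t\ge c(T/t)^2$. Thus
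$$\min(cs,\epsilon)\le t(s)/T\le Cs+o(1).\tag{A7}$$

Let $s<s'$ lie in a compact subinterval of $(0,\infty)$, on which the constants may now depend. Put $\ell=\{t(s')-t(s)\}/T$ and $D=\bar L_{t(s')}-\bar L_{t(s)}$. If $t(s)\le t<t(s')$, then by (A6) the item $x$ taken at step $t+1$ satisfies
$$|\bar L_t^{-1}x|^2\ge(1-o(1))/s'^2.\tag{A8}$$
Consequently $|x|\ge c$, so $\ell\le C\|D\|$. Summing the one-step decreases of $f$ also gives
$$f(\bar L_{t(s')})\le f(\bar L_{t(s)})-(1-o(1))\,\ell/s'^2.$$
Each of these items was unused at time $t(s)$, so $|\bar L_{t(s)}^{-1}x|^2\le s^{-2}$. Strong convexity yields
$$f(\bar L_{t(s')})\ge f(\bar L_{t(s)})-\ell/s^2+c\|D\|^2.$$
Combining the two bounds,
$$\ell\le C(s'-s)+o(1).\tag{A9}$$

A diagonal argument gives weak limits at all rational $s$, and (A9) extends the convergence to all $s$. The limits increase in $s$ and are dominated by $\mu$. Property (D1) follows from (A7), (A9) and eigen growth.

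For $\eta>0$, the measure $\mu_T-\nu_s^T$ eventually gives no mass to the open set $\{h_s>1+\eta\}$. This proves (D2).

For (D3), divide $[s,s']$ into intervals of length at most $\eta$ and apply (A8) and (A9) on each. Every item counted by $\nu_{s'}^T-\nu_s^T$ then satisfies $\max_{u\in[s,s']}h_u(x)\ge1-C\eta-o(1)$. The left side is continuous in $x$. Let $T\to\infty$ and then $\eta\to0$. ∎

For a depletion path, put $N_s=M_s/s$ and $H_s=N_s^{-2}=-\nabla f(N_s)$, so that $h_s(x)=x^\top H_sx$. These matrices are locally Lipschitz in $s$, and a dot denotes the derivative in $s$. The next lemma controls the singular start of the path.

**Lemma A.2.** *For every depletion path and every $\bar s$, there is $C$ such that*
$$\int_s^{\bar s}\|\dot N_u\|\,du\le C\sqrt{\log(\bar s/s)}\qquad(0<s<\bar s).$$

*Proof.* Let $M$ be differentiable at $s$, and let $s'>s$. For $(\nu_{s'}-\nu_s)$-almost every $x$, (D2) gives $h_s(x)\le1$. Applying (D3) on $[s'',s']$ and letting $s''\downarrow s$ gives $h_u(x)\ge1$ for some $u\in(s,s']$. Hence $x^\top\dot H_sx\ge-o(1)$ as $s'\downarrow s$, uniformly in these $x$. Integrating and dividing by $s'-s$, we obtain $\langle\dot M_s,\dot H_s\rangle\ge0$.

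Now $\dot M=N+s\dot N$. Moreover, $\langle N,\dot H\rangle=2\frac{d}{ds}f(N)$, and $\langle\dot N,\dot H\rangle\le-c\|\dot N\|^2$ on $(0,\bar s]$. Therefore
$$cs\|\dot N_s\|^2\le2\frac d{ds}f(N_s).$$
By (D1), $f(N_s)$ is bounded on $(0,\bar s]$, so $\int_0^{\bar s}s\|\dot N_s\|^2ds<\infty$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma A.3.** *Under Assumption 3 or 4, there is at most one depletion path.*

*Proof.* Consider two paths, and mark the second with a tilde. Fix $\bar s$ and work on $(0,\bar s]$. Put
$$D=M-\tilde M,\qquad v=\|\dot N\|+\|\dot{\tilde N}\|,\qquad \mathcal Q=\int_0^1\nabla^2f\big(uN+(1-u)\tilde N\big)\,du.$$
The operator $\mathcal Q$ is self-adjoint, bounded and uniformly positive. It satisfies $\|\dot{\mathcal Q}\|\le Cv$ and $H-\tilde H=-\mathcal QD/s$. Define $V_0=\langle D,\mathcal QD\rangle/s$. Then $c\|D\|^2/s\le V_0\le Cs$, and almost everywhere
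$$\dot V_0\le-2\langle\dot D,H-\tilde H\rangle+CvV_0.\tag{A10}$$

*The case of Assumption 3.* Let $a_s(x)=\sup_{u\le s}h_u(x)$. By (D2) at rational times, $\mu-\nu_s$ is carried by $\{a_s\le1\}$. Since $M_u\to0$ as $u\downarrow0$ and $\mu(\{0\})=0$, we have $\nu_u\to0$. Hence (D3) shows that $\nu_s$ is carried by $\{a_s\ge1\}$. The set $\{a_s=1\}$ meets each ray once, so it is null. Thus
$$\nu_s=\mu\text{ restricted to }\{a_s>1\}.\tag{A11}$$

Write $x=\omega/\sqrt a$ with $|\omega|=1$. In these coordinates,
$$M_s=\int F\big(\omega,a_s(\omega)\big)\,\omega\omega^\top d\omega,$$
where
$$F(\omega,a)=\int_0^a\psi(\omega,y)\,dy,\qquad \psi(\omega,y)=\tfrac12\,y^{-(d+4)/2}q(\omega/\sqrt y).$$
By (D1), $a_s(\omega)$ and $\tilde a_s(\omega)$ lie in a fixed interval $[c_0,C_0]$ with $c_0>0$. Assumption 3 provides $\gamma'>0$ such that
$$y\mapsto y^{\gamma'}\psi(\omega,y)\text{ is nondecreasing on }(0,2C_0].\tag{A12}$$
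In particular, $\psi(\omega,y)\le CF(\omega,2C_0)$ for $y\in[c_0,C_0]$. This bound is integrable in $\omega$, which justifies the differentiations under the integral below.

Fix $\omega$. Abbreviate $a=a_s(\omega)$ and $F=F(\omega,a)$, and define $\tilde a$ and $\tilde F$ likewise. A running maximum is locally constant where $h_s(\omega)<a$. Hence $\dot F>0$ only if $h_s(\omega)=a$. Since $\tilde h_s(\omega)\le\tilde a$, we get
$$\dot F\,\{h_s(\omega)-\tilde h_s(\omega)\}\ge\dot F\,(a-\tilde a).$$
Adding the symmetric inequality and integrating gives
$$\langle\dot D,H-\tilde H\rangle\ge\int(\dot F-\dot{\tilde F})(a-\tilde a)\,d\omega.\tag{A13}$$

Define $V_\omega=(F-\tilde F)(a-\tilde a)\ge0$. We claim that almost everywhere
$$\dot V_\omega\le2(\dot F-\dot{\tilde F})(a-\tilde a)+CvV_\omega.\tag{A14}$$
Where $F=\tilde F$, the function $V_\omega$ is at a minimum. There $0=\dot V_\omega=(\dot F-\dot{\tilde F})(a-\tilde a)$, and the claim holds. Elsewhere $V_\omega=(F-\tilde F)^2/\bar\psi$, where
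$$\bar\psi=\frac{F-\tilde F}{a-\tilde a}=\int_0^1\psi\big(\omega,ua+(1-u)\tilde a\big)\,du.$$
By (A12), if $a$ and $\tilde a$ each increase by a factor in $[1,e^\eta]$, then $\log\bar\psi$ decreases by at most $\gamma'\eta$. Since $0\le\dot a,\dot{\tilde a}\le Cv$, it follows that $\frac d{ds}\log\bar\psi\ge-Cv$. Differentiating $(F-\tilde F)^2/\bar\psi$ now proves (A14).

Let $V=V_0+\int V_\omega\,d\omega$. By (A10), (A13) and (A14), $\dot V\le CvV$. Also $\int V_\omega\,d\omega\le C\operatorname{tr}(M+\tilde M)$, so $V(s)\le Cs$. Gronwall's inequality and Lemma A.2 give
$$V(\bar s)\le Cs\exp\big\{C\sqrt{\log(\bar s/s)}\big\}\longrightarrow0\qquad(s\downarrow0).\tag{A15}$$
As $\bar s$ was arbitrary, $M=\tilde M$. By (A11), the paths coincide.

*The case of Assumption 4.* Suppose the paths differ, and let $s_0\ge0$ be the infimum of the times at which they do. They agree at $s_0$, with the convention $\nu_0=0$. On a short interval to the right of $s_0$, the support points not exhausted at $s_0$ remain unexhausted on both paths.

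At these points $h,\tilde h\le1$ by (D2). By (D3), $\dot\nu(x)>0$ only if $h(x)=1$, and likewise for the second path. Hence
$$\langle\dot D,H-\tilde H\rangle=\sum_x\big[\dot\nu(x)\{1-\tilde h(x)\}+\dot{\tilde\nu}(x)\{1-h(x)\}\big]\ge0.$$
Thus $\dot V_0\le CvV_0$, and $V_0=0$ on the interval. This is Gronwall's inequality if $s_0>0$, and follows as in (A15) if $s_0=0$.

We now have $h=\tilde h$ and $\sum_x\{\dot\nu(x)-\dot{\tilde\nu}(x)\}xx^\top=0$, where only points with $h(x)=1$ contribute. Assumption 4 gives $\dot\nu=\dot{\tilde\nu}$ on the interval, contradicting the choice of $s_0$. ∎

**Proof of Theorem 4.2.** Lemmas A.1 and A.3 give existence and uniqueness. They also show that, almost surely, $\nu_s^T\to\nu_s$ for every $s$.

The mass of $\nu_s$ is continuous and tends to zero as $s\downarrow0$. Since $M_s$ is bounded, (D2) shows that $\mu-\nu_s$ is carried by $\{|x|\le C/s\}$. The mass therefore tends to $\beta>1$ as $s\to\infty$, so $s_1$ exists.

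We have $t(s_1)/T\to1$ almost surely. Thus the first $T$ items and the first $t(s_1)$ items differ by $o(T)$ items. Together with (A1) and consistency, this proves statement 1.

The martingale $S_t$ has bounded increments, and $L_T/T$ converges to the deterministic matrix $M_{s_1}$. The martingale central limit theorem gives $S_T/\sqrt T\overset d\to\mathcal N(0,M_{s_1})$. Statement 2 follows from (A5) and the fourth-moment bound in Theorem 4.1.

Under Assumption 3, $\mathcal C=\{a_{s_1}\le1\}$ has a $\mu$-null boundary. By (A11), both $\nu^T_{s_1}(\mathcal C)$ and $(\mu_T-\nu^T_{s_1})(\mathcal C^c)$ tend to zero. This is statement 3. ∎

**Proof of Proposition 4.3.** *Statement 1.* Put $\xi=\alpha^\top\theta^*-b$ and $\sigma=w(\xi)^{1/2}$. A change of variables gives
$$q(x)=\beta\int\sigma^{-d}\,\mathbf 1\{x/\sigma\in\mathcal A\}\,\varphi\big(x/\sigma,\ x^\top\theta^*/\sigma-\xi\big)\,d\xi.$$
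For $|x|\ge r$, the integrand vanishes unless $\xi$ lies in a bounded set depending only on $r$. Where it does not vanish, replacing $x$ by $ux$ keeps the indicator equal to one. It changes $\log\varphi$ by at most $\gamma(1-u)$, for a constant $\gamma=\gamma(r)$. Hence $q(ux)\ge e^{-\gamma(1-u)}q(x)\ge u^\gamma q(x)$.

*Statement 2.* Suppose Assumption 4 fails at $\theta^*$. Choose a minimal dependent set of types on an ellipsoid $x^\top Hx=1$. Then $\sum_kc_k\alpha_k\alpha_k^\top=0$ with every $c_k\ne0$. Take the inner product with $H$ and use $1/w(\xi)=2+2\cosh\xi$. It follows that $\theta^*$ is a zero of
$$\theta\mapsto\sum_kc_k\{1+\cosh(\alpha_k^\top\theta-b_k)\}.$$
Up to scale, only finitely many such analytic functions arise. It remains to show that none vanishes identically.

If the vectors $\pm\alpha_k$ are all distinct, this follows from the linear independence of exponentials. Otherwise, minimality forces the set to be a pair with $\alpha_2=\pm\alpha_1$ and $c_2=-c_1$. The function then vanishes identically only if $(\alpha_2,b_2)=\pm(\alpha_1,b_1)$, which is excluded. ∎

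## Appendix B

This appendix proves Theorem 5.1. The pool satisfies (A3), so the proof of Theorem 4.1 and the estimates (A4)–(A6) apply. The information is block diagonal, with one block for each pair of abilities. Constants may depend on $m$.

Fix a block. Let $k_1,k_2,k_+,k_-$ count its items after $t$ steps. Call types $+$ and $-$ *mixed*, and put $k_M=k_++k_-$. The entries of $L_t$ in this block are
$$L_{11}=k_1+\tfrac34k_M,\qquad L_{22}=k_2+\tfrac14k_M,\qquad L_{12}=\tfrac{\sqrt3}4(k_+-k_-).$$
Let $Q_t$ be the block's intentional coordinate of $S_t$, and let
$$K_t=L_{22}-L_{11}=k_2-k_1-\tfrac12k_M.$$

We may generate the successive responses to each type in advance as an independent Bernoulli sequence. By Hoeffding's inequality and a union bound, with probability tending to one,
$$|Q_t-Q_{t'}|\le C\sqrt{k\log T}\tag{B1}$$
for all blocks and all $t'\le t\le T$. Here $k$ is the number of items the block receives in steps $t'+1,\dots,t$.

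**Lemma B.1.** *On the intersection of $E_T$ and (B1), the following hold uniformly for $R\le t\le T$.*

1. *We have $K_t\le o(T)$. While type 2 is available, $K_t=o(T)$.*
2. *Type 1 is selected at step $t+1$ only if $Q_t\ge-CR$ and $K_t\ge-o(T)$.*
3. *While type 2 is available, a mixed type is selected at step $t+1$ only if $Q_t\le CR$.*

*Proof.* Since $w'(0)=0$, the estimated information of types $2,+,-$ is $1+O(t^{-1}\log T)$ times the true information. For type 1, write this factor as $1+\zeta$. Since $(\log w)'(-\log4)=3/5$, $\zeta$ equals $3/2$ times the block's estimated intentional ability, up to $O(t^{-1}\log T)$.

The block of $\Lambda_t(\hat\theta_t)$ therefore has diagonal entries $a_1,a_2$ and off-diagonal entry $e$ given, up to $O(\log T)$, by
$$a_1=L_{11}+\zeta k_1,\qquad a_2=L_{22},\qquad e=L_{12}.$$
Its eigenvalues lie in $[ct,Ct]$. Multiply the gains (A2) by $(a_1a_2-e^2)^2/t$. Up to $O(\log T)$, the results are
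$$G_1=\frac{(1+\zeta)(a_2^2+e^2)}t,\qquad G_2=\frac{a_1^2+e^2}t,$$
$$G_\pm=\frac{\frac34a_2^2+\frac14a_1^2+e^2\mp\frac{\sqrt3}2e(a_1+a_2)}t.$$
Type $+$ can be selected only if $e\le C\log T$, and type $-$ only if $e\ge-C\log T$. Allowing for the first $R$ steps, we get $k_+-k_-=O(R)$ and $e=O(R)$. Equation (A5) now gives
$$\zeta=\tfrac32Q_t/L_{11}+O(R/t).$$

Put $U=(a_2^2-a_1^2)/t$, $X=\zeta a_2^2/t$ and $A_t=\frac32Q_tk_1/L_{11}$. Then
$$G_1-G_2=U+X+O(R),\qquad G_\pm-G_2=\tfrac34U+O(R).\tag{B2}$$
Moreover, for factors $u_t,u_t'\in[c,C]$,
$$U=u_t(K_t-A_t)+O(R),\qquad X=u_t'Q_t+O(R).\tag{B3}$$
Both $A_t$ and $X$ are $O(\sqrt{T\log T})$.

We claim that
$$K_t-A_t\le CR,\quad\text{and hence}\quad U\le CR.\tag{B4}$$
Let $t'\in[R,t)$ be the last time such that step $t'+1$ selects this block's type 2. Put $t'=R$ if there is none. Then $K_{t'}-A_{t'}\le CR$. This is immediate if $t'=R$. Otherwise it follows from (B2) and (B3), because type 2 was preferred to the mixed types.

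Suppose the block receives $k$ items in steps $t'+1,\dots,t$. At most one has type 2, so $K_t-K_{t'}\le3/2-k/2$. The ratio $k_1/L_{11}$ lies in $[0,1]$ and changes by at most $Ck/t$. By (B1) and $|Q_{t'}|/t=o(1)$,
$$|A_t-A_{t'}|\le C\sqrt{k\log T}+k/4.$$
Since $\max_k\{C\sqrt{k\log T}-k/4\}=O(\log T)$, the claim follows. In particular, $K_t\le o(T)$.

If type 1 is selected, comparison with the mixed types gives $X+U/4\ge-CR$. By (B4), this implies $X\ge-CR$. It also implies $U\ge-o(T)$. Statement 2 follows from (B3).

If a mixed type is selected while type 2 is available, then $U\ge-CR$ and $X+U/4\le CR$. Hence $Q_t\le CR$, which is statement 3, and also $K_t\ge-o(T)$.

Finally, $K_t$ decreases only when type 1 or a mixed type is selected, and then by at most one. Thus $K_t\ge-o(T)$ while type 2 is available, completing statement 1. ∎

To describe the limit, define
$$\kappa(\ell,\rho)=\min\Big\{\ell,\ \frac{\ell+2\rho}3\Big\},\qquad g(\ell,\rho)=\frac3{4\ell^2}+\frac1{4\kappa(\ell,\rho)^2}.$$
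Let $\tau(s,\rho)$ be the unique solution $\ell>0$ of $g(\ell,\rho)=s^{-2}$. It is continuous, strictly increasing in $s$, and lies in $[s,3s]$. It equals $s$ when $\rho\ge s$, and it is strictly decreasing in $\rho$ when $\rho<s$.

**Lemma B.2.** *Let $B_1,\dots,B_m$ be independent Brownian motions, with $\Gamma_i$ and $\rho_i$ defined by (2). Put $\tau_i=\tau(s_m,\rho_i)$, where $s_m$ is the unique value for which*
$$\sum_{i=1}^m\{\tau_i+\kappa(\tau_i,\rho_i)\}=m.\tag{B5}$$
*Jointly over $i$, block $i$ of $L_T/n$ converges in distribution to $\operatorname{diag}\{\tau_i,\kappa(\tau_i,\rho_i)\}$, and its score $Q_T/\sqrt n$ converges in distribution to $B_i(\tau_i)$.*

*Proof.* Rescale time by $T$, counts by $n$ and scores by $\sqrt n$, and interpolate linearly. The counts are uniformly Lipschitz on $[0,1]$. The scores are tight because $\mathbb E|Q_t-Q_{t'}|^4\le C|t-t'|^2$. Consider any subsequential joint limit, and write $\ell_i$ for the limit of $L_{11}/n$ in block $i$.

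Each item belongs to one block, so scores from different blocks have zero predictable covariation. The fourth-moment bound lets the martingale identities pass to the limit. The limiting scores $Q_i$ are thus continuous martingales starting at zero, with quadratic variations $\ell_i$ and zero covariations. Knight's theorem (Revuz & Yor, 1999, Chapter V, Section 1) states that such martingales can be written, on an enlarged space, as $Q_i=B_i(\ell_i)$ with independent Brownian motions $B_i$.

Since $R=o(\sqrt n)$, Skorokhod representation transfers Lemma B.1 to the limit. Keeping the same letters for the limiting processes, we have in each block:

- $k_1$ is locally constant wherever $Q<0$ or $K<0$;
- while $k_2<1/3$, we have $K=0$, and $k_M$ is locally constant wherever $Q>0$.

Now $d\ell=dk_1+\frac34dk_M$. The set $\{Q=0\}$ has $d\ell$-measure zero, because the zero set of Brownian motion is Lebesgue-null. Therefore, while $k_2<1/3$,
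$$k_1=\Gamma(\ell),\qquad k_M=\tfrac43\{\ell-\Gamma(\ell)\},\qquad k_2=k_1+\tfrac12k_M=\tfrac13\{2\ell+\Gamma(\ell)\}.$$
Type 2 is thus exhausted exactly when $\ell$ reaches $\rho$. Once $\ell>\rho$, we have $K<0$, so only mixed items are added. At all times, the block's limiting information is therefore $\operatorname{diag}\{\ell,\kappa(\ell,\rho)\}$.

It remains to determine how the test is divided among the blocks. By (A6) and statement 1 of Lemma B.1, the best available gain in block $i$, multiplied by $n^2$, converges locally uniformly on $(0,1]$ to $g_i=g(\ell_i,\rho_i)$. Each $g_i$ is continuous and nonincreasing, and $\ell_i$ is locally constant wherever $g_i$ is not maximal among the blocks.

Suppose $g_i(1)<g_j(1)$. Let $v$ be the first time at which $\ell_i$ reaches its final value, which is positive by eigen growth. Then $v>0$ and
$$g_i(v)=g_i(1)<g_j(1)\le g_j(v).$$
So $\ell_i$ is constant near $v$, a contradiction. The final gains are therefore equal, and $\ell_i(1)=\tau(s,\rho_i)$ for a common $s$.

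Every information vector has length one, so $\operatorname{tr}L_T=mn$. This gives (B5). All subsequential limits thus have the stated law. ∎

**Proof of Theorem 5.1.** By Lemma B.2, (A1) and (A5),
$$Z_T\overset d\to Z^{(m)}=\frac{\sum_iB_i(\tau_i)/\tau_i}{\big(\sum_i1/\tau_i\big)^{1/2}}.$$

*Statement 1.* For $m=1$, equation (B5) and $\rho\le1/2$ give $\tau=3/4-\rho/2$ and $\kappa=1-\tau$. Returning to the original coordinates multiplies the nuisance information by $\delta$.

With $u=3/2-2y$, the event $\{\tau\le y\}$ equals $\{\Gamma(u)/u\le(1-2u)/u\}$. Lévy's arcsine law states that $\mathbb P\{\Gamma(u)/u\le a\}=(2/\pi)\arcsin\sqrt a$ for $a\in[0,1]$ (Revuz & Yor, 1999, Chapter VI). This gives the stated distribution.

*Statement 2.* We use a monotonicity argument of the kind that determines the sign of the bias in bandits (Shin, Ramdas, & Rinaldo, 2019). Let $\tau$ be either $3/4-\rho/2$, or $\tau(s,\rho)$ for a fixed $s>1/3$. We show that
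$$\mathbb E[B(\tau)\tau^{-a}]<0\qquad\text{for every }a>0.\tag{B6}$$
Let $\sigma=\rho$ in the first case and $\sigma=\min(\rho,s)$ in the second. Then $\sigma\le1/2$ is a stopping time. The variable $\tau$ is bounded above and away from zero, is known at time $\sigma$, and satisfies $\tau\ge\sigma$. By the strong Markov property,
$$\mathbb E[B(\tau)\tau^{-a}]=\mathbb E[B(\sigma)\tau^{-a}]=\mathbb E[B(1)\tau^{-a}].$$
Condition on the bridge $B(u)-uB(1)$, $0\le u\le1$, which is independent of $B(1)$. As $B(1)$ increases from $-\infty$ to $\infty$, $\rho$ is nonincreasing, with limits $1/2$ and $1/3$. Hence $\tau^{-a}$ is a nonincreasing, nonconstant function of the centered normal variable $B(1)$. Their conditional covariance is strictly negative. This proves (B6), and $a=1/2$ gives statement 2.

*Statement 3.* Construct all $Z^{(m)}$ from one sequence $B_1,B_2,\dots$. Each summand in (B5) is continuous and strictly increasing in $s$, is at least $s$, and equals $2/3$ at $s=1/3$. By the strong law of large numbers, $s_m$ converges almost surely to a constant $s_\infty>1/3$.

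On a compact neighborhood of $s_\infty$, the functions $1/\tau(s,\rho)$ and $B(\tau(s,\rho))/\tau(s,\rho)$ are continuous in $s$. They are bounded by the integrable variable $C+C\sup_{u\le C}|B(u)|$. The uniform strong law therefore gives, with $\tau=\tau(s_\infty,\rho)$,
$$\frac{Z^{(m)}}{\sqrt m}\longrightarrow\frac{\mathbb E[B(\tau)/\tau]}{\{\mathbb E[1/\tau]\}^{1/2}}\qquad\text{almost surely}.$$
The limit is negative by (B6). Hence
$$\limsup_{n\to\infty}\mathbb P(|Z_T|\le z)\le\mathbb P(|Z^{(m)}|\le z)\longrightarrow0\qquad(m\to\infty),$$
which completes the proof. ∎
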